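# Without Nesting, Mining Workflows from Logs with Missing Events Can Require Superpolynomial Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Silva, Zhang and Shanahan showed how to mine a probabilistic workflow with nested threads from logs in which events silently go missing. We show that, without nesting, no method can do so from polynomially many instances. For every fixed recording rate η < 1 we construct two workflows with n tasks whose graphs differ in one edge, and which cannot be told apart from fewer than $2^{n^c}/3$ logged instances, where c > 0 is an absolute constant. A constant number of completely recorded instances would suffice. Every task is recorded with probability at least η and is a noisy AND with two parameters, not necessarily monotone. Every edge that does not leave the start task has inverse-polynomial strength. The execution and recording probabilities are unknown to the learner.

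Under the same regularity conditions, and given a valid order of the tasks, the ancestor relation is always identifiable, and polynomially many instances suffice if the graph is nested. The lower bound also holds for estimating one execution probability to constant accuracy when the graph and all recording rates are known.

**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Theory, Algorithms

**Keywords:** Workflow mining, graphical models, measurement error, sample complexity

## 1. MOTIVATION

Suppose a company always inspects an order before shipping it. Shipping may be waiting for the inspection, or the two may be parallel tasks, one of which is faster. Time stamps do not separate these explanations. A complete log can: one looks for an order that was shipped without being inspected. If some inspections are never written down, however, such an order proves nothing.

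Silva, Zhang and Shanahan [14] solve this problem with independence tests. A task that was recorded certainly happened, so one can condition on it even in a noisy log. In their workflows, threads are *nested*: a thread opened inside another one is closed inside it. Conditioning on a single recorded task is then enough to make parallel tasks independent, and their algorithm makes polynomially many such tests.

Many processes are not nested. One can still condition on all prerequisites of a task being recorded, but this discards almost every instance when there are many prerequisites. It is natural to hope that a better method would avoid the loss. If no task is hidden and each has only a few parameters, one could fit the tasks one at a time and compute from the fitted model whatever cannot be observed directly.

We show that no method avoids a superpolynomial loss, even when 99% of events are recorded. An undetectably small discrepancy in an early task can be compensated by a slightly larger one in later tasks, and that one by a larger one still. We arrange for the discrepancy to double at each stage while the log stays almost unchanged. In the end it is large enough to conceal a prerequisite.

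Section 2 describes the model. Section 3 states the lower bounds and gives the construction. Section 4 gives upper bounds under the same assumptions, and Section 5 discusses related work. Proofs are in the appendices.

## 2. APPROACH

We first describe the graphs and their parameters, then the log, and finally the conditions that exclude degenerate examples. The model is that of [14] without the nesting requirement. We use neither exclusive choices nor hidden tasks.

### 2.1 WORKFLOW GRAPHS

A *workflow graph* is a directed acyclic graph on n tasks with a unique source s, the *start task*. It may have several sinks, which corresponds in [14] to an unrecorded end task.

For u ≠ s, let dom(u) be the last task other than u that lies on every path from s to u. The *block* of u consists of the tasks other than dom(u) on paths from dom(u) to u. The graph is *nested* if, for every u, each edge leaving the block of u starts at u.

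Call an edge *redundant* if a longer path joins its endpoints. The graphs of [14] that have no redundant edges are nested in this sense (Lemma 7).

### 2.2 A PARAMETRIC MODEL

Write $X_v=1$ if task v is executed. The start task is always executed. Any other task v is executed with probability $f_v(x)$, where x is the state of its parents. We require $f_v(\mathbf 0)=0$, the *backward determinism* of [14].

A task is a *noisy AND* if $f_v=\alpha_v$ when all its parents were executed, and $f_v=\beta_v$ when some but not all were. An ordinary AND-join has $\beta_v=0$. We allow $\beta_v>\alpha_v$, as for a task that is more likely to run after something has failed. In a *noisy-AND workflow*, every task other than s has this form.

### 2.3 TEMPORAL INFORMATION AND NOISE

An executed task v is recorded with probability $\eta_v$, independently of everything else, and $\eta_s=1$. A task that is not executed is never recorded. Write $Y_v=1$ if v is recorded. The vector Y is a *trace*, and a log consists of independent traces.

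The learner is also given a topological order of the graph. One may think of it as a timetable that every instance follows.

### 2.4 REGULARITY

A lower bound is uninformative if it rests on a task that almost never runs or an edge that almost never matters. Let $x^u$ be x with coordinate u set to 0. A workflow is *γ-regular* if every task v ≠ s satisfies the following:

- **(R1)** $f_v\le 1-\gamma$.
- **(R2)** With probability at least γ, v and all its parents are executed.
- **(R3)** For each parent u ≠ s, both $|f_v(\mathbf 1)-f_v(\mathbf 1^u)|$ and $|E[f_v(X)-f_v(X^u)]|$ are at least γ.

Regularity replaces the faithfulness assumption of [14], which we neither use nor claim for our examples.

## 3. LOWER BOUNDS

We write TV for total variation distance.

**THEOREM 1.** *There is an absolute constant c > 0 with the following property. For every η ∈ (0,1) and all sufficiently large n, there are two $n^{-2}$-regular noisy-AND workflows $W_0,W_1$ on the same n tasks, with all recording rates at least η, and two tasks a, b such that:*

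1. *the graph of $W_1$ is that of $W_0$ plus the edge a → b, and a is not an ancestor of b in $W_0$;*
2. *b is executed without a with probability at least (1−η)/12 in $W_0$, and never in $W_1$;*
3. *the two laws of a trace are within $2^{-n^c}$ in TV.*

The laws of N traces are within $N2^{-n^c}$. Hence any procedure that is correct with probability 2/3 on both workflows needs $N\ge 2^{n^c}/3$, whatever its running time. By item 2, O(1/(1−η)) completely recorded instances would be enough.

In Theorem 1 the two workflows give a different recording rate to one task, namely a. The difficulty of estimating parameters remains when no recording rate is in doubt.

**THEOREM 2.** *For the same c, every η ∈ (0,1) and all sufficiently large n, there are two $n^{-2}$-regular noisy-AND workflows with the same graph on n tasks, and with $\eta_v=\eta$ for all v ≠ s, such that some task a has $\alpha_a=3/4$ in one and $\alpha_a=1/2$ in the other, while the laws of a trace are within $2^{-n^c}$ in TV.*

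The number $\alpha_a$ is the probability that a runs under a policy that guarantees its prerequisites. Predicting the effect of that policy with error below 1/8 therefore also takes $2^{n^c}/3$ traces. Both theorems are proved in Appendix A.

### 3.1 MAIN CONSTRUCTION

We first describe a randomized program and then turn it into a workflow. Let h ∈ {0,1} index the two workflows, let k be a large integer, and put

$$K=k^4,\qquad r=k^6,\qquad \varepsilon_j=2^{\,j-k-2},\qquad q_{h,j}=\frac{1+h\varepsilon_j}{K}.$$

The program keeps a secret bit $B_j$, which equals 1 with probability about $1/2+h\varepsilon_j$. The bias $\varepsilon_0$ is so small that a fair bit serves as $B_0$ in both workflows. After k rounds the bias is $\varepsilon_k=1/4$. A round uses three ingredients.

**Registers.** A register is a string of $m=7Kk^2$ bits, drawn from one of two laws $D_0,D_1$. These laws agree on any k coordinates. A draw from $D_0$ is never the all-ones string **1**, whereas a draw from $D_1$ almost always is (Lemma 1).

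**Checks.** Let $\pi_q$ be the law of a variable ξ that equals +1, −1, 0 with probabilities 1/4+q, 1/4, 1/2−q. Draw a register R from $D_{|\xi|}$. A *check* C equals 1 with probability 1/(1+2q) if R = **1**, and equals 0 otherwise. Raising q makes the register pass more often and the check abort more often, and the two effects cancel exactly. Define the *score*

$$\varphi=\begin{cases}1/2&\text{if }R=\mathbf 1,\\ \xi&\text{otherwise.}\end{cases}$$

Given C = 0 and any k coordinates of R, the score has mean exactly q. Its variance given C = 0 is only O(1/K) (Lemma 2). Thus the check converts ξ, which has mean q and constant variance, into a much more precise secret estimate of q. This gain lets us double the bias.

**Cloning.** There are laws $M_{j,0},M_{j,1}$, not depending on h, that turn $B_j$ into r almost independent draws from $\pi_{q_{h,j}}$ (Lemma 3).

The program is given in Figure 1. A register is *spoiled* if it is written out incorrectly, in a sense made precise in Section 3.2. Only Step 3 depends on h.

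> **Program** *Amplify*
>
> 1. (Private.) Draw a fair bit $B_0$. Then repeat Steps 2–4 for j = 0, …, k−1.
> 2. (Private.) Draw $(\xi_1,\dots,\xi_r)$ from $M_{j,B_j}$. Independently for each i, draw $R_i$ from $D_{|\xi_i|}$ and write it out.
> 3. Independently for each i, set $C_i=1$ with probability $1/(1+2q_{h,j})$ if all bits written for $R_i$ are 1. Otherwise set $C_i=0$.
> 4. (Private.) Let I be the set of i such that $C_i=0$ and $R_i$ is not spoiled. Let $\bar\varphi$ be the mean score over I, and let $Q=1/2+2K(\bar\varphi-1/K)$, or Q = 1/2 if I is empty. Set $B_{j+1}=1$ with probability Q, clipped to [0,1].
> 5. (Private.) After the last round, draw a final register from $D_{B_k}$ and write it out.

**Figure 1: A program that doubles a secret bias k times.**

### 3.2 CONSTRUCTION DETAILS

**From the program to a protocol.** Introduce one *party* for each coordinate of each of the kr+1 registers. A party receives its coordinate as an output of the step that draws the register. The secrets passed between steps, $B_j$ and $(\xi_i,R_i)_i$, are output as uniformly random XOR-shares, one per party. In Step 4 each party inputs its share and any bits written for its coordinate in that round. One fixed party also inputs the check outcomes.

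We implement each private step using the following theorem of Ben-Or, Goldwasser and Wigderson [2], taken over a field of characteristic two. A full proof is in [1]. The *view* of a set of parties consists of their inputs, random bits, received messages and outputs.

**FACT.** *Consider a randomized Boolean circuit whose inputs and outputs are divided among several parties. There is a protocol with exactly the same output law, whose computations form a circuit with fair random bits, of size polynomial in the original size and the number of parties. For every set T of fewer than half the parties, the conditional law of the view of T, given all inputs and outputs, depends only on the inputs and outputs of T.*

The laws $D_0,D_1,M_{j,0},M_{j,1}$ are exchangeable. They can therefore be sampled one coordinate at a time, from a table of polynomial size indexed by the counts so far. The probability Q also takes polynomially many values. So each private step has a circuit of size $k^{O(1)}$ with rounding error at most $2^{-k^2}$ in TV, and with exactly uniform shares.

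Applying the Fact gives the *logical circuit*. It consists of input gates, fair bits and NAND gates with one or two inputs. Each gate is owned by a party.

**From the protocol to a redundant circuit.** Following von Neumann [16], replace each logical gate by 2k+1 *copies*, computed by disjoint NAND subcircuits:

- A copy of a NAND gate takes the majority of the copies of each input and applies NAND.
- A copy of a fair bit is a double negation of one common fair-bit gate.
- A copy of an input that reads a check or a written bit is a double negation of the value read. Shares are simply wired from one step to the next.

The bits *written* for a register coordinate are its 2k+1 copies. The register is spoiled if one of its written bits differs from the corresponding coordinate. To each written bit of the final register we also attach a double negation, its *echo*.

All new gates inherit their owner. This is the *physical circuit*. It does not depend on h, and it has $S=k^{O(1)}$ gates, not counting the checks.

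**From the circuit to tasks.** Put ν = 1/(2S) and $L=\lceil\nu^{-6}/(1-\eta)\rceil$. Replace each physical gate by a *layer* of L tasks. The *value* of the gate is 1 if all L tasks are executed, and 0 otherwise.

- In the layer of a fair bit, each task has the single parent s, and $\alpha=2^{-1/L}$.
- In the layer of a NAND gate, the parents of each task are s and all tasks representing the gate's inputs. Here $\alpha=\nu^{1/L}$ and $\beta=(1-\nu)^{1/L}$.
- A check is a single task. Its parents are all tasks in the layers of the written bits of its register. It has $\alpha=1/(1+2q_{h,j})$ and β = 0.

The value of a NAND layer is thus the NAND of its inputs, flipped independently with probability ν. We call a flip a *fault*. All these tasks have recording rate η.

**The tasks a and b.** Both have β = 0. The parents of a are all tasks in the layers of the written bits of the final register. The parents of b are those of a, the tasks in the output layers of the echoes, and, in $W_1$ only, a itself. Set $\alpha_b=1/2$ and $\eta_b=\eta$. Finally set

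$$(\alpha_a,\eta_a)=(\eta,\,1)\ \text{ in }W_0,\qquad(\alpha_a,\eta_a)=(2/3,\,\eta)\ \text{ in }W_1 .$$

For Theorem 2, delete b, set $\eta_a=\eta$, and let $\alpha_a$ be 3/4 for h = 0 and 1/2 for h = 1.

The echoes accommodate the requirement in [14] that immediate descendants of a split be seen in both orders. Because of them, a and b are not immediate descendants of a common task. Every other incomparable pair in $W_0$ is also incomparable in $W_1$. So we may give each instance an independent random topological order of $W_1$ as its timetable. This meets the requirement in both workflows and carries no information about h.

## 4. UPPER BOUNDS

The next theorem shows that the examples above are identifiable, and that no such examples exist among nested workflows. It allows arbitrary tables $f_v$.

**THEOREM 3.** *Consider a γ-regular workflow with n tasks and recording rates at least η. Given γ, η and a topological order, its ancestor relation can be recovered with probability at least 1−δ:*

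1. *from $O(\eta^{-10}\gamma^{-8}\log(n/\delta))$ traces if the graph is nested, in time polynomial in the size of the log, using at most $n^2/2$ tests that each condition on one task;*
2. *from $(\gamma\eta)^{-O(n)}\log(2/\delta)$ traces in general.*

The first part is a finite-sample form of the idea in [14]. The second applies test-wise deletion [6]. For fixed η < 1 and $\gamma=n^{-2}$, Theorems 1 and 3 show that the worst-case number of traces is $n^{O(1)}$ with nesting and $\exp(n^{\Theta(1)})$ without it.

Let y(·) be the probability that all the listed tasks are recorded, and put

$$\Gamma(w,u,v)=y(w)\,y(w,u,v)-y(w,u)\,y(w,v).$$

Hats denote the same quantities computed from empirical frequencies. The algorithm is given in Figure 2 and analyzed in Appendix B.

> **Algorithm** *LearnAncestors*
>
> For each task v ≠ s, in topological order:
>
> 1. Set An(v) ← {s}.
> 2. For each u ≠ s that precedes v, latest first: if u ∉ An(v) and $|\hat\Gamma(w(u),u,v)|>\eta^5\gamma^4/8$, add u and An(u) to An(v).
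> 3. Let w(v) be the latest w ∈ An(v) with $\hat y(w,v)\ge 3\eta^2\gamma/4$.
>
> Return the sets An(v).

**Figure 2: Recovering the ancestors in a nested workflow.**

The stretched-exponential form of Theorem 2 is also unavoidable. In that setting $\alpha_a$ is the ratio of the probabilities of two all-ones strings, each at least $n^{-2}$. Changing each logged 0 to 1 with probability (1−η)/(2−η) makes the noise symmetric, with flip probability below 1/2. Under such noise, the probability of a given string of at most n bits can be estimated within δ from $\exp(O_\eta(n^{1/3}\log^{2/3}(1/\delta)))$ samples [12, Theorem 3]. Hence Theorem 2 cannot hold with c > 1/3.

## 5. RELATED WORK

The model and the use of single recorded tasks as conditions come from Silva et al. [14]. Their guarantees are stated for oracles. Dai et al. [6] show that conditioning on nonzero observations recovers independence relations in general causal graphs under dropout. Their guarantee is asymptotic. Theorem 1 shows that no replacement for their procedure has polynomial sample complexity on regular noisy-AND workflows.

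Lee et al. [11] prove that traces cannot separate concurrency from a suitable mixture of sequential orders. That is a failure of identifiability, whereas our class is identifiable. The lower bounds of Ghoshal and Honorio [9] for learning Bayesian networks concern noiseless data and are polynomial.

Two superpolynomial bounds are closer to ours. Schulman and Srivastava [13] give identifiable causal effects with condition number $\exp(n^{0.49})$, in models with hidden confounders. Polyanskiy et al. [12] and De et al. [7] show that estimating the probability of one string under bit-flip noise can require $\exp(\Omega(n^{1/3}))$ samples. There the distribution is arbitrary and the mechanism that generates it is unobserved. Our exponent is smaller, but the whole mechanism is logged, and it has only O(n) parameters. We know of no earlier superpolynomial bound under these restrictions.

Several of our tools are borrowed. The registers are an instance of bounded indistinguishability [3], and interpolation at square points follows Špalek [15] and Bun and Thaler [5]. Cloning follows the rejection kernels of Brennan et al. [4]. Protecting a circuit against probes by multiparty computation is due to Ishai et al. [10], and reducing noisy observations to random probes is due to Duc et al. [8]. The new elements are the self-compensating checks, their use to amplify a secret bias, and the realization of the whole computation by tasks that are almost always recorded.

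## 6. CONCLUSION

The polynomial guarantee for nested workflows cannot be extended to all regular noisy-AND workflows once a fixed fraction of events goes missing, however small that fraction is.

We have not optimized c, and the examples are far larger than practical workflows. They also use tasks with β > α. It remains open whether a superpolynomial bound holds when every table is monotone, and what the best exponent is.

# APPENDIX

## A. PROOF OF THEOREMS 1 AND 2

Throughout, k is sufficiently large, and the constants in Ω(·) are absolute. The first three lemmas supply the ingredients of the program.

**LEMMA 1.** *There are exchangeable laws $D_0,D_1$ on $\{0,1\}^m$ that agree on every set of at most k coordinates, with $D_0(\mathbf 1)=0$ and $p:=D_1(\mathbf 1)\ge1-1/K$.*

**Proof.** Put λ = 7K, so that $m=\lambda k^2$. Lagrange interpolation at the k+1 points $1,\lambda,4\lambda,\dots,k^2\lambda$ gives weights $w_t$ with $g(0)=\sum_t w_tg(t)$ for every polynomial g of degree at most k. The weight $w_1$ is positive, and

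$$|w_{\lambda j^2}|=\frac1{\lambda j^2-1}\prod_{i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{1}{\lambda j^2-1}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{\lambda j^2}.$$

The negative weights therefore have total absolute value ω ≤ 7/λ = 1/K. The measures

$$\sum_{w_t>0}w_t\delta_t\qquad\text{and}\qquad\delta_0+\sum_{w_t<0}|w_t|\delta_t$$

both have mass 1+ω, and they have the same moments up to order k. Normalize them, use them as the laws of the number of zeros under $D_0$ and $D_1$ respectively, and place the zeros uniformly.

The probability that i given coordinates are all zero is a polynomial of degree i in the number of zeros. By inclusion–exclusion, the laws agree on any k coordinates. Finally, $D_0(\mathbf 1)=0$ and p = 1/(1+ω). □

**LEMMA 2.** *Let 1/K ≤ q ≤ 2/K, let ξ, R, C, φ be as in Section 3.1, and let J be a set of at most k coordinates. Then the law of $(R_J,C)$ does not depend on q, and $E[\varphi\mid R_J,\,C=0]=q$. Moreover $P(C=0)\ge1/2$ and $E[\varphi^2;\,C=0]\le3/K$.*

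**Proof.** Let μ be the common marginal of $D_0$ and $D_1$ on J. Let ℓ(z) = p if z has no zero, and ℓ(z) = 0 otherwise. Since $P(R_J=z,\,R=\mathbf 1)=(1/2+q)\ell(z)$, we have

$$P(R_J=z,\,C=1)=\ell(z)/2,\qquad P(R_J=z,\,C=0)=\mu(z)-\ell(z)/2 .$$

Neither depends on q, and P(C=0) = 1−p/2. The event that $R_J=z$, R = **1** and C = 0 has probability qℓ(z). Splitting according to whether R = **1**,

$$E[\varphi;\,R_J=z,\,C=0]=q\,(\mu(z)-\ell(z))+\tfrac12\,q\,\ell(z)=q\,P(R_J=z,\,C=0).$$

The same split gives $E[\varphi^2;\,C=0]\le(1-p)+q\le3/K$. □

**LEMMA 3.** *For 0 ≤ j < k there are exchangeable laws $M_{j,0},M_{j,1}$ on $\{0,\pm1\}^r$ such that, for both values of h, the mixture $(\frac12+h\varepsilon_j)M_{j,1}+(\frac12-h\varepsilon_j)M_{j,0}$ is within $e^{-\Omega(k^2)}$ of $\Pi_h:=\pi_{q_{h,j}}^{\otimes r}$ in TV.*

**Proof.** Write $\varepsilon=\varepsilon_j$. The signed measures

$$\Sigma_\pm=\Pi_0\pm\frac{\Pi_1-\Pi_0}{2\varepsilon}$$

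have total mass 1 and satisfy $(\frac12+h\varepsilon)\Sigma_++(\frac12-h\varepsilon)\Sigma_-=\Pi_h$. Let $M_{j,1}$ and $M_{j,0}$ be their normalized positive parts. It suffices to bound the mass of their negative parts.

Let $\Lambda=\ln(\Pi_1/\Pi_0)$. Under either law it is a sum of r independent terms of absolute value at most 4ε/K. Bounding Kullback–Leibler divergence by χ² divergence gives $|E\Lambda|\le8r\varepsilon^2/K^2\le\varepsilon/2$. By Hoeffding's inequality, under either law,

$$P(|\Lambda|>\varepsilon)\le2e^{-K^2/(128r)}=2e^{-k^2/128}.$$

Where |Λ| ≤ ε we have $|\Pi_1-\Pi_0|\le2\varepsilon\Pi_0$, so $\Sigma_\pm\ge0$. Each negative part thus has mass at most $2e^{-k^2/128}/\varepsilon$. This is $e^{-\Omega(k^2)}$, because $\varepsilon\ge2^{-k-2}$. □

The next two lemmas show that a trace reveals little more than the views of a few parties.

**LEMMA 4.** *The records of all layers can be generated as follows. First generate the gate values, the checks and the tasks a, b. Then declare each gate* exposed *with probability ν, independently of everything else. Finally draw the records of the layers by a rule that does not depend on h and sees only the faults, the set of exposed gates and their values.*

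**Proof.** Later tasks depend on a layer only through its value. So, given all the values, the layers are independent. The law of each is determined by its own value and by whether all its inputs are 1.

If the value is 1, the records have law $U=\mathrm{Bern}(\eta)^{\otimes L}$. Suppose the value is 0, and let θ ∈ {α, β} be the execution probability in force. The law $U_\theta$ of the records satisfies

$$\mathrm{Bern}(\eta\theta)^{\otimes L}=\theta^LU+(1-\theta^L)\,U_\theta .$$

We have $\nu\le\theta^L\le1-\nu$, and hence $1-\theta\le\ln(1/\nu)/L$. The Kullback–Leibler divergence of the left side from U is at most $L(1-\theta)^2/(1-\eta)\le\nu^6\ln^2(1/\nu)$. Pinsker's inequality gives

$$\mathrm{TV}(U_\theta,U)\le\frac{\nu^3\ln(1/\nu)}{1-\theta^L}\le\frac\nu2 .$$

A layer therefore has at most three possible laws, and their pointwise minimum has mass at least 1−ν. So each can be written as $(1-\nu)U'+\nu U''$, where U′ and U″ are probability laws and U′ is common to all of them.

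Draw from U′ at an unexposed gate and from the appropriate U″ at an exposed one. The value of a NAND gate and its fault indicator determine whether all its inputs are 1, so the rule has the information it needs. □

Let F specify which gates are faulty and which are exposed, and call these gates *marked*. The law of F does not depend on h, and F is independent of the fair bits and of the coins of the checks, a and b. Gates are marked independently, each with probability at most 1/S. Therefore

$$P(\text{more than }k\text{ gates are marked})\le\frac1{(k+1)!}.\tag{1}$$

Fix an F with at most k marked gates, and let T be the set of their owners, so |T| ≤ k. The *transcript* at any point consists of the views of T in the completed private steps and all check outcomes so far. Views refer to the logical circuit, run on the physical values of the fair bits and of the inputs read.

**LEMMA 5.** *The transcript determines the values of all physical gates of T evaluated so far, and also which registers are spoiled. At most k registers are spoiled. The AND of the written bits of a register R is 0 if R is spoiled, and is the indicator of R = **1** otherwise.*

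**Proof.** At most k of the 2k+1 subcircuits of a logical gate contain a fault. By induction along the circuit, every fault-free copy carries the logical value, and every majority is correct. In particular, all copies owned outside T are correct.

Now consider the physical gates of T in order. A fair bit belongs to the view of T. Any other gate is determined by F and its inputs. Each input is an earlier gate of T, a check, or a correct copy of a message sent to T. This proves the first claim.

Only parties in T can write an incorrect bit, and each owns one coordinate, which belongs to its view. This proves the claims about which registers are spoiled.

If a spoiled register equals **1**, some written bit is 0. If it does not equal **1**, a zero coordinate has a correct copy. In both cases the AND is 0. The unspoiled case is immediate. □

Let $V_j$ be the transcript at the end of the step that draws $B_j$. The following lemma is the core of the proof.

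**LEMMA 6.** *Given F, there are laws $\rho_j$, not depending on h, such that for 0 ≤ j ≤ k the law of $(V_j,B_j)$ is within $\varepsilon_0+j\,e^{-\Omega(k^2)}$ of $\rho_j\otimes\mathrm{Bern}(1/2+h\varepsilon_j)$ in TV.*

**Proof.** The shares that T receives in any step are uniform and independent of the secret being shared. By the Fact, $V_0$ is independent of the fair bit $B_0$. This settles j = 0.

By the Fact and Lemma 5, the pair $(V_{j+1},B_{j+1})$ is generated from $(V_j,B_j)$ as follows.

- **(a)** Draw the pairs $(\xi_i,R_i)$ from $B_j$, as in Step 2. Let $z_i$ be the restriction of $R_i$ to the coordinates owned by T.
- **(b)** Extend $V_j$ to a transcript V′ by a random rule that sees only $V_j$ and the $z_i$. The result determines the $z_i$ and the set of at most k spoiled registers.
- **(c)** Draw a check $C_i^*$ of $R_i$, as in Lemma 2, with $q=q_{h,j}$. Set $C_i=0$ if $R_i$ is spoiled, and $C_i=C_i^*$ otherwise.
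- **(d)** Draw $B_{j+1}$ as in Step 4.
- **(e)** Extend (V′, C) to $V_{j+1}$ by a random rule that sees only (V′, C).

Only rule (c) depends on h. Applying a random rule does not increase TV, so we may assume that $(V_j,B_j)$ has exactly the product law in the statement. At a further cost of $e^{-\Omega(k^2)}$, we may ignore rounding and, by Lemma 3, take the $\xi_i$ to be independent draws from $\pi_q$, independent of $V_j$.

*The transcript.* By Lemma 1, the law of V′ does not depend on h. Given V′, the triples $(\xi_i,R_i,C_i^*)$ are independent, and the i-th is conditioned only on $z_i$. By Lemma 2, the law of (V′, C) does not depend on h either. Also by Lemma 2, $E[\varphi_i\mid V',C]=q$ for each i ∈ I. The set I is determined by (V′, C), so whenever it is nonempty,

$$E[Q\mid V',C]=\tfrac12+2K\left(q-\tfrac1K\right)=\tfrac12+h\varepsilon_{j+1}.\tag{2}$$

*Clipping.* Let $\psi_i=\varphi_i-q$ if $C_i^*=0$, and $\psi_i=0$ otherwise. Without conditioning on V′, these variables are independent. By Lemma 2 they have mean zero and variance at most 3/K, and $|\psi_i|\le2$. Their total variance is at most $3k^2$.

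By the inequalities of Bernstein and Hoeffding, except with probability $e^{-\Omega(k^2)}$ we have $|\sum_i\psi_i|\le k^2/64$, and at least r/4+k indices have $C_i^*=0$. Removing the spoiled indices then leaves |I| ≥ r/4 and

$$|\bar\varphi-q|\le\frac{k^2/64+2k}{r/4}\le\frac1{8K}.$$

On this event Q is within 1/4 of $1/2+h\varepsilon_{j+1}\in[1/2,3/4]$, so it is not clipped.

Since |Q| ≤ 3K always, (2) now gives

$$E\,\bigl|P(B_{j+1}=1\mid V',C)-\tfrac12-h\varepsilon_{j+1}\bigr|\le e^{-\Omega(k^2)}.$$

Thus $((V',C),B_{j+1})$ is within $e^{-\Omega(k^2)}$ of a product law of the required form. Rule (e) preserves that form. □

We now prove the two theorems.

**Indistinguishability.** Keep F fixed. Suppose first that $(V_k,B_k)$ has exactly the law $\rho_k\otimes\mathrm{Bern}(1/2+h/4)$ and that Step 5 has no rounding error. Let V be the final transcript, and let G be the AND of the written bits of the final register.

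By the Fact and Lemma 1, the law of V does not depend on h. By Lemmas 1 and 5, G = 1 requires $B_k=1$. Hence

$$P(V=t,\ G=1)=(1/2+h/4)\,g(t)\tag{3}$$

for a function g that does not depend on h.

For Theorem 1, let H = G in $W_0$ and $H=X_a$ in $W_1$. Since (3/4)(2/3) = 1/2, equation (3) shows that (V, H) has the same law in both workflows. In both, conditionally on V:

- if H = 0, then $Y_a=Y_b=0$;
- if H = 1, then $Y_a$ and $Y_b$ are independent and $Y_a$ has mean η. The mean of $Y_b$ is η/2 if all echoes equal 1, and 0 otherwise. When H = 1, the echoes are determined by F.

So $(V,Y_a,Y_b)$ has the same law in both workflows. For Theorem 2, equation (3) gives $P(V=t,\,X_a=1)=\frac38g(t)$ for both h, so $(V,Y_a)$ has the same law in both.

By Lemmas 4 and 5, the rest of the trace is generated from F and V by a rule that does not depend on h. The idealized traces therefore have identical laws. Restoring the errors from Lemma 6 and Step 5, averaging over F and using (1), the true laws are within

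$$2\varepsilon_0+2(k+1)\,e^{-\Omega(k^2)}+\frac1{(k+1)!}\le2^{-k}.$$

**Size.** The number of tasks is $O(SL)=O_\eta(S^7)$. This is at most $k^{A}$ for an absolute constant A, once k is large in terms of η. Take c = 1/(A+1) and $k=\lceil n^c\rceil$. Pad both workflows to n tasks with children of s that have α = 1/2 and recording rate η.

**Regularity and item 2.** With probability at least 1−Sν = 1/2 there is no fault. Given this, Lemmas 3 and 6, applied with no marked gates, show that any given register equals **1** with probability at least $p/2-2^{-k}\ge1/3$. So each check, and each of a and b, has all its parents executed with probability at least 1/6.

In $W_0$, b is therefore executed without a with probability at least (1/6)(1−η)(1/2). In $W_1$ this is impossible, because $\beta_b=0$. This proves item 2. Item 1 holds because a has no children in $W_0$.

Every gate has value 1 with conditional probability at least ν, given the earlier ones. Every check equals 1 with probability at least 1/12, and checks feed only one-input gates. Hence every task has all its parents executed with probability at least $\nu^2$.

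For every edge u → v with u ≠ s, the difference $f_v(X)-f_v(X^u)$ equals $\alpha_v-\beta_v$ if all parents of v are executed, and 0 otherwise. In a NAND layer,

$$\beta-\alpha\ge(\beta^L-\alpha^L)/L\ge1/(2L).$$

In every layer, α ≥ 1/2 and $1-f_v\ge\nu/L$. So all the quantities in (R1)–(R3) for layer tasks are at least $\nu^2/(2L)\ge L^{-2}\ge n^{-2}$.

A check has β = 0 and 1/2 ≤ α ≤ 1−1/K, with K ≤ n. For a, b and the padding tasks, α is a constant in (0,1). These tasks also satisfy (R1)–(R3) with $\gamma=n^{-2}$ for large n. **Q.E.D.**

## B. PROOF OF THEOREM 3

We first relate our definition of nesting to that of [14]. Their rule says that, for two internally disjoint paths from a common task to u, every descendant of an inner task of either path is u, an ancestor of u, or a descendant of u.

**LEMMA 7.** *A graph that obeys this rule and has no redundant edges is nested.*

**Proof.** If u has one parent, its block is {u}. Otherwise dom(u) is not a parent of u, and no single task separates it from u. Menger's theorem gives two internally disjoint paths from dom(u) to u.

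Let w ≠ u be in the block, and take a path from dom(u) through w to u. Follow it until it first meets one of the two paths again, and then continue along that one. This gives two internally disjoint paths, one of which has w or an ancestor of w as an inner task. By the rule, each child of w is u, an ancestor of u, or a descendant of u. The last case would give a redundant edge. In the other cases the child is in the block. □

Consider the algorithm of Figure 2, and assume that all its decisions so far are correct. When it tests a pair (u, v), all ancestors of v later than u are already in An(v), together with their own ancestors. Since u ∉ An(v),

$$\text{no proper descendant of }u\text{ is an ancestor of }v.\tag{4}$$

So u is either a parent of v or not an ancestor of v. It remains to distinguish these two cases.

**Part 1.** By Hoeffding's inequality, with probability at least 1−δ the stated number of traces estimates y on all sets of at most three tasks to within $\eta^5\gamma^4/40$. Each $\hat\Gamma$ is then within $\eta^5\gamma^4/10$ of Γ.

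Let d = dom(u) and w = w(u). Backward determinism gives $X_u\le X_d$, so $y(d,u)\ge\eta^2\gamma$ by (R2). Thus w exists, it is not earlier than d, and $y(w,u)\ge\eta^2\gamma/2$. Every ancestor of u is comparable with d. Hence w is d or lies in the block of u.

Generate each task from its parents and an independent uniform variable. Every parent of a task in the block is d or is in the block. So for each t in the block, $X_t=X_dZ_t$, where $Z_t$ depends only on the uniform variables of the block. Put $Z_d=1$.

By nesting and (4), the parents of v other than u are neither in the block nor descendants of it. Their states and $X_d$ are therefore jointly independent of the $Z_t$.

Let ∂ be the change in $f_v$ when coordinate u goes from 0 to 1, with the other parents in their actual states. If u is not a parent of v, put ∂ = 0. Let $\Delta=E[\partial\mid X_d=1]$. By independence,

$$\mathrm{Cov}(X_u,X_v\mid X_w=1)=\mathrm{Var}(X_u\mid X_w=1)\,\Delta .$$

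Consequently

$$\Gamma(w,u,v)=\eta_w^2\eta_u\eta_v\,P(X_w=1,X_u=1)\,P(X_w=1,X_u=0)\,\Delta .$$

If u is not a parent of v, this is zero. If it is a parent, then $E[f_v(X)-f_v(X^u)]=P(X_u=1)\,\Delta$, so |Δ| ≥ γ by (R3). By (R1), $P(X_w=1,X_u=0)\ge\gamma P(X_w=1)$. It follows that

$$|\Gamma(w,u,v)|\ge\eta\gamma^2\,y(w,u)^2\ge\eta^5\gamma^4/4 .$$

The threshold $\eta^5\gamma^4/8$ therefore gives the correct decision in both cases.

**Part 2.** Keep the order of the tests, but replace the test itself. Let $\mathcal E$ be the event that all tasks preceding v, other than u and its descendants, are recorded. This set of tasks is closed under taking ancestors, and $f_t(\mathbf 1)\ge\gamma$ for all t ≠ s by (R2). Hence $P(\mathcal E)\ge(\gamma\eta)^n$.

The set contains all parents of u and, by (4), all parents of v other than u. So $\mathrm{Cov}(Y_u,Y_v\mid\mathcal E)=0$ if u is not a parent of v. If u is a parent,

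$$|\mathrm{Cov}(Y_u,Y_v\mid\mathcal E)|=\eta_u\eta_v\,f_u(\mathbf 1)\,(1-f_u(\mathbf 1))\,|f_v(\mathbf 1)-f_v(\mathbf 1^u)|\ge\eta^2\gamma^3 .$$

By Hoeffding's inequality and a union bound over the fewer than $n^2$ tests of a correct run, $(\gamma\eta)^{-O(n)}\log(2/\delta)$ traces suffice to make every decision correctly with probability at least 1−δ. **Q.E.D.**
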